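# WHY DOES ONE CAUSAL QUERY BECOME MANY UNDER FEDERATION? A SPANNING-TREE PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A causal question that one conditional-independence (CI) test settles on pooled data can require many tests when each test must be supported by a single client. Anonymous (2027) established this as an unbounded $1{:}h{:}1$ separation between structural, local, and pooled cost. Their proof classifies all informative CI queries in a family of graphs, using ancestral moral graphs and a case analysis over endpoint pairs. We prove the full theorem, on the same family, without that classification. All candidate graphs share a directed spanning tree with three internal vertices, and no client can condition on two of them. Every locally available query is then decided by two cases, according to whether the third vertex blocks the tree path. The same proof covers every prescribed aggregation depth and gives the deterministic and randomised lower bounds together.

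## 1 INTRODUCTION

A test helps only if someone has the data to run it. Suppose that one hospital treats only children and another only adults. Neither can run a test that needs observations from both age groups, although their combined records would support it. If that test settles the direction of a causal edge, the hospitals may have to replace it with a long sequence of weaker tests. To bound the length of this sequence from below, it should be enough to understand the tests they can run. *Can the cost of federation be determined without classifying the tests that federation makes unavailable?*

We show that it can for the main theorem of Anonymous (2027, Thm. 1), which we call the *source paper*. That theorem gives a task on $2h+5$ variables whose cost is one query structurally, $h$ queries locally, and one query after pooling. Its proof first determines every query on which two candidate graphs disagree. The analysis covers seventeen types of endpoint pair under arbitrary conditioning sets and produces five informative classes. Four of these classes are then found to be locally unavailable.

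We discard the unavailable queries first. For those that remain, no moral graph is needed and no collider has to be examined. The complete proof is App. B. We make three contributions:

- **A two-case lemma replaces the classification.** One spanning tree determines the label of every locally available query, whatever its endpoints and conditioning order. Only two other queries need to be evaluated.
- **One argument covers all aggregation depths.** A single family of client tables and a single inequality prove the theorem and its bounded-aggregation corollary, for deterministic and randomised protocols.
- **The full statement is retained.** The graphs, target, variable count, parameter ranges, and uniformity over baselines are unchanged. We also observe that the randomised bound $(1-2\delta)h$ is attained.

## 2 Related Work

**Federated repair cost.** The closest work is the source paper, which contains the only earlier proof of the theorem that we know of. The model, the graph family, and the queries used for the upper bounds are theirs. Our client tables are those of their bounded-depth construction (their Lem. 5), and they also obtain the lower bound by comparing the reference graph with single-module alternatives. Our new step is Lem. 1, which removes the need for their endpoint-orbit classification. We assume none of their results.

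**CI-query complexity and restricted conditioning.** Zhang et al. (2024) and Franquesa Monés et al. (2026) prove lower bounds on the number of CI tests by exhibiting graphs that agree on all tests performed. Wienöbst & Liśkiewicz (2020) and Kocaoglu (2023) study what can be learned from small conditioning sets. The restriction relevant here is that conditioning sets avoid two specified variables. We analyse it directly from the definition of d-separation (Pearl, 1988).

**Decision trees and faithful distributions.** Our last step is the standard sensitivity lower bound for randomised decision trees (Nisan, 1991), applied to the OR function; we include its proof. The only imported result is the existence of faithful discrete distributions (Meek, 1995; Boeken et al., 2026). As in the source paper, it certifies that the client tables could have been sampled and plays no part in computing the costs.

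## 3 Problem Formulation

**Target-Specific Repair Problem.** Write $[n]=\{1,\dots,n\}$. A *task* consists of a finite class $\mathcal G$ of DAGs on common finite-valued variables and a target summary $\mathcal L_T(G)$ for each $G\in\mathcal G$. It is *connected* if every candidate has a connected skeleton.

A *query* $I=(Y,Y',S)$ has two distinct unordered endpoints and a conditioning set $S$ of other variables. Conditioning sets of all sizes are admissible. An interior vertex of a path is a *collider* if both adjacent path edges point into it. The path is *active* given $S$ if no interior non-collider is in $S$ and every collider is in $S$ or has a descendant in $S$. Otherwise it is *blocked*. The *label* $d_G(I)$ is $1$ if all paths between $Y$ and $Y'$ in $G$ are blocked, and $0$ otherwise.

**Federated Evidence Setting.** A federation $\Gamma$ consists of $K$ fixed tables of complete observations, one per client. Given a threshold $m$, query $(Y,Y',S)$ is *ready at depth* $b\in[K]$ if some set of at most $b$ clients jointly holds at least $m$ rows in every joint state of $S$. The set of clients may depend on the query. Depth $1$ is the *local* interface and depth $K$ is the *pooled* interface.

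We call $\Gamma$ *legal* if, for each $G\in\mathcal G$, its tables have positive probability under i.i.d. sampling from a strictly positive distribution whose conditional independences are exactly the d-separations of $G$. Legality supplies the shared query semantics required by Assump. 1 of the source paper.

**Assumption 1** (Correct-or-abstain evidence). *Under candidate $G$, a ready query $I$ returns $d_G(I)$. Any other query returns the abstention symbol $\perp$.*

Readiness depends on the tables and not on $G$.

**Definition 1** (Repairs and Costs). *An exact repair is a set of queries whose labels distinguish every two candidates with different target summaries. A query is target-sufficient if it is an exact repair by itself. When a supplied baseline query $I_0$ abstains, it is removed from the admissible queries and no candidate is eliminated. The structural cost $C_T^{\mathrm{str}}(I_0)$ is the least size of an exact repair avoiding $I_0$.*

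*A protocol adaptively calls the remaining queries, stops, and outputs a summary. Its cost $C_\Pi$ is its number of distinct calls. A deterministic protocol is exact if it is correct on every candidate. A randomised protocol is $\delta$-correct if it errs with probability at most $\delta$ on every candidate. The least worst-case cost of an exact protocol at depth $b$ is $C^{(b),\mathrm{ad}}_{T,\Gamma}(I_0)$, written $C^{\mathrm{loc,ad}}_{T,\Gamma}(I_0)$ for $b=1$ and $C^{\mathrm{pool,ad}}_{T,\Gamma}(I_0)$ for $b=K$.*

## 4 REPAIR COST THROUGH A SHARED SPANNING TREE

### 4.1 FROM TREE PATHS TO QUERY LABELS

Fix $h\ge2$. Let $B$ be the directed tree on the $2h+5$ variables $P,R,X,T,Z,U_1,V_1,\dots,U_h,V_h$ with edges

$$P\to R\to X,\qquad P\to T,\qquad P\to Z,\qquad Z\to U_i,\quad Z\to V_i\quad(i\in[h]).\tag{1}$$

The candidates are indexed by subsets $A\subseteq[h]$:

$$G_\varnothing=B+\{X\to T\},\qquad G_A=B+\{T\to X\}+\{U_i\to V_i:i\in A\}\quad(A\ne\varnothing).\tag{2}$$

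Each is connected because it contains $B$. Each is acyclic: list $P,R,Z$, then the $U_i$, then the $V_i$, and finally $X,T$ in the order of their edge. The target summary is the orientation of the edge between $X$ and $T$, so the task is to decide whether $A$ is empty. The reference graph is $G_\varnothing$, and we abbreviate $d_{G_A}$ to $d_A$.

A *module-$i$ query* has endpoints $U_i,V_i$ and a conditioning set containing $Z$. The *canonical module protocol* calls $q_i=(U_i,V_i,\{Z\})$ for each $i\in[h]$ and outputs $X\to T$ exactly when all $h$ labels are $1$.

**Lemma 1** (Queries that condition on neither $P$ nor $R$). *Let $I=(Y,Y',S)$ with $P,R\notin S$. If $I$ is a module-$i$ query, then $d_A(I)=\mathbf 1[i\notin A]$. If $I$ is not a module query, then $d_A(I)$ does not depend on $A$.*

**Lemma 2** (Two target-sufficient queries). *Both $g_R=(P,X,\{R\})$ and $g_P=(R,T,\{P\})$ are target-sufficient.*

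*Proof idea.* When $P,R\notin S$, only $Z$ can block the tree path between the endpoints. If it does, the only way around $Z$ is an edge $U_i\to V_i$. Lem. 2 is a check on the four-cycle through $P,R,X,T$. App. B.1 gives both proofs.

### 4.2 HOW THE LOCAL INTERFACE FORCES $h$ CALLS

We now state Thm. 1 of the source paper, adding that the randomised bound is attained.

**Theorem 1** (Unbounded Client-Local Repair-Cost Distortion). *Let $h,K,m\ge2$ be integers. The connected task (2) on $2h+5$ variables has a legal federation $\Gamma$ with exactly $K$ clients such that, at threshold $m$, the following hold after the abstention of any target-sufficient baseline $I_0$.*

*(a) The three costs are*

$$C_T^{\mathrm{str}}(I_0)=1,\qquad C^{\mathrm{loc,ad}}_{T,\Gamma}(I_0)=h,\qquad C^{\mathrm{pool,ad}}_{T,\Gamma}(I_0)=1.\tag{3}$$

*(b) Each exact deterministic local protocol makes at least $h$ distinct calls on the reference graph. The canonical module protocol is exact and makes $h$ calls.*

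*(c) For $0\le\delta<1/2$, each $\delta$-correct randomised local protocol has $\mathbb E_{G_\varnothing}[C_\Pi]\ge(1-2\delta)h$, and some such protocol has equality.*

*In particular, the ratio of local to pooled cost is unbounded for each fixed $K\ge2$.*

**Remark 1** (What the clients can see). *Regard $A$ as a string of $h$ bits. The target is their OR. A locally ready query reveals at most one specified bit, whereas either query of Lem. 2 reveals the OR itself.*

*Proof idea.* Make $P$ and $R$ constant within each client, and let $Z$ vary. Lem. 1 then covers every locally ready query, and a protocol must inspect each bit to certify that all are zero. Pooling makes both queries of Lem. 2 ready, and the baseline removes at most one of them. Apps. B.2 and B.3 give the details.

**Bounded aggregation.** Giving $P$ and $R$ more states delays the recovery of the one-query repair. The same proof therefore yields Cor. 1 of the source paper.

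**Proposition 1** (Any prescribed recovery depth). *Let $h,m\ge2$ and $K\ge b_0\ge2$. With $b_0$ states for each of $P$ and $R$, the task (2) has a legal $K$-client federation such that, for every target-sufficient baseline $I_0$,*

$$C_T^{\mathrm{str}}(I_0)=1,\qquad C^{(b),\mathrm{ad}}_{T,\Gamma}(I_0)=\begin{cases}h,&1\le b<b_0,\\ 1,&b_0\le b\le K.\end{cases}\tag{4}$$

*Parts (b) and (c) of Thm. 1 hold at every depth $b<b_0$.*

## 5 Conclusion

The $1{:}h{:}1$ separation follows from a spanning tree shared by all candidates. Once two of its three internal vertices cannot be conditioned on, each informative query reads one input of an OR. This gives the deterministic, randomised, and bounded-depth statements together. The source paper's classification contains further information, namely a list of all minimal exact repairs, which the theorem does not require. We do not reprove that list or their separate results on random federations and repair ordering.

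## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

App. B contains the whole argument. No step relies on computation or experiments.

# Appendix

## A NOTATION

| Symbol | Meaning |
|---|---|
| $B$ | Spanning tree shared by all candidates, Eq. (1). |
| $G_A,\ d_A$ | Candidate indexed by $A\subseteq[h]$, and its labels. |
| $q_i$ | The module query $(U_i,V_i,\{Z\})$. |
| $g_R,\ g_P$ | The queries $(P,X,\{R\})$ and $(R,T,\{P\})$. |
| $K,\ m,\ b,\ b_0$ | Client count, threshold, aggregation depth, and recovery depth. |

## B Proof of Client-Local Repair-Cost Distortion

### B.1 Query Labels

*Proof of Lem. 1.* Let $\pi$ be the path from $Y$ to $Y'$ in $B$. It is present in every candidate. It has no collider, since no vertex has two parents in $B$. Its interior vertices lie in $\{P,R,Z\}$, since all other vertices are leaves of $B$.

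*Case 1: $\pi$ is active.* Then $d_A(I)=0$ for every $A$. No module query falls in this case, because its tree path $U_i\leftarrow Z\to V_i$ is blocked.

*Case 2: $\pi$ is blocked.* Since $P,R\notin S$, the vertex $Z$ is in $S$ and is interior to $\pi$. Thus $Y$ and $Y'$ lie in different components of $B-Z$. These components are $\{P,R,X,T\}$ and the singletons $\{U_i\}$ and $\{V_i\}$. The only edges of $G_A$ that join two of them are $U_i\to V_i$ with $i\in A$.

So if $\{Y,Y'\}=\{U_i,V_i\}$ with $i\in A$, the endpoints are adjacent and $d_A(I)=0$. Otherwise every path between them passes through $Z$. As $Z$ has only one parent in $G_A$, it is a non-collider on each such path and blocks it, so $d_A(I)=1$. ∎

*Proof of Lem. 2.* The only edge leaving $\{P,R,X,T\}$ is $P\to Z$. Hence a path between two of these four vertices is an arc of the cycle $P-R-X-T-P$. For each query, conditioning blocks one of the two arcs in every candidate:

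| Query | Always blocked | Other arc, $A=\varnothing$ | Other arc, $A\ne\varnothing$ |
|---|---|---|---|
| $g_R$ | $P\to R\to X$ | $P\to T\leftarrow X$ | $P\to T\to X$ |
| $g_P$ | $R\leftarrow P\to T$ | $R\to X\to T$ | $R\to X\leftarrow T$ |

In the last two columns the middle vertex is not conditioned on. The two directed arcs are therefore active. The two collider arcs are blocked, because in each the collider has no children. Thus $d_A(g_R)=\mathbf 1[A=\varnothing]$ and $d_A(g_P)=\mathbf 1[A\ne\varnothing]$. ∎

### B.2 Client Tables

Fix $K\ge b_0\ge2$. Let $P$ and $R$ take values in $[b_0]$, and let all other variables be binary. Client $k$ holds $2m$ rows, all with $P=R=\min\{k,b_0\}$. Half have $Z=0$ and half have $Z=1$. The remaining entries are arbitrary. The tables have three properties.

- **(S1)** At depth $b<b_0$, no query conditioning on $P$ or $R$ is ready, because any $b$ clients miss a state of $P$ and a state of $R$.
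- **(S2)** Every $q_i$ is ready at every depth, because client $1$ has $m$ rows in each state of $Z$.
- **(S3)** At depth $b\ge b_0$, both $g_R$ and $g_P$ are ready, because clients $1,\dots,b_0$ together have $2m$ rows in each state of $P$ and of $R$.

For legality we use the following theorem (Meek, 1995; see Boeken et al., 2026, Thm. 2, and their footnote 5 on a later correction to its proof). *For a finite DAG $G$ with finitely many, and at least two, states per variable, Lebesgue-almost every choice of conditional probability tables gives a distribution whose conditional independences are exactly the d-separations of $G$.* Almost every choice is also strictly positive, so each candidate has a distribution with both properties. Every finite table has positive probability under it. The federation is therefore legal.

### B.3 Structural and Adaptive Costs

*Proof of Prop. 1 and Thm. 1.* Fix a target-sufficient baseline $I_0$. By Lem. 1, a query conditioning on neither $P$ nor $R$ distinguishes $G_\varnothing$ from at most one of $G_{\{1\}},\dots,G_{\{h\}}$. Since $h\ge2$, the baseline conditions on $P$ or $R$. It therefore differs from every $q_i$, and by (S1) it does abstain at depths below $b_0$.

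*Cost one.* Both target summaries occur, so at least one query is always needed. At least one of $g_R,g_P$ differs from $I_0$. That query is target-sufficient by Lem. 2, and ready at every depth $b\ge b_0$ by (S3). Hence the structural cost is $1$, as is the adaptive cost at these depths.

From now on let $b<b_0$.

*Upper bound.* By (S2) and Lem. 1, the responses to $q_1,\dots,q_h$ are all $1$ exactly when $A=\varnothing$. The canonical module protocol is therefore exact, with $h$ calls.

*Lower bound.* Let $\Pi$ be $\delta$-correct, and let $E_i$ be the event that its run on $G_\varnothing$ calls a module-$i$ query. Every query that is not a module-$i$ query has the same response under $G_\varnothing$ and $G_{\{i\}}$: if it is not ready, both responses are $\perp$, and if it is ready, (S1) and Lem. 1 apply.

Run $\Pi$ on these two graphs with the same random seed. Outside $E_i$, the runs agree step by step and give the same output. The two target summaries differ, so one of the runs errs. Hence $1-\Pr(E_i)\le2\delta$. No query belongs to two modules, and so

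$$\mathbb E_{G_\varnothing}[C_\Pi]\ \ge\ \sum_{i=1}^h\Pr(E_i)\ \ge\ (1-2\delta)h.\tag{5}$$

An exact deterministic protocol is $0$-correct, so it makes at least $h$ distinct calls on $G_\varnothing$. This proves Eq. (4) and both lower bounds.

*Equality.* With probability $2\delta$, output a uniformly random orientation without making a call. Otherwise run the canonical module protocol. On every candidate, the error probability is $\delta$ and the expected cost is $(1-2\delta)h$.

This proves Prop. 1. Thm. 1 is the case $b_0=2$, read at depths $b=1$ and $b=K$. ∎
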